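# A Short Proof of Universal Localization for Sigmoidal Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A neural network is called local when training at one input has little effect, on average, on its output at other inputs. Weaver, Baird and Polycarpou proved that single-hidden-layer sigmoidal networks trained by back-propagation can be arbitrarily local while approximating any continuous function on a compact set. We give a short proof of this theorem. We use essentially their networks, but replace the asymptotic analysis of the interference between two points with a count. There are $O(k)$ weights, each partial derivative has absolute integral $O(1)$, and the gradient has length of order $k$ everywhere. The squared interference therefore has integral $O(1/k)$. The proof covers every compact domain and every input density.

## 1 Introduction

A weight update made for one training sample changes the output of a network at other inputs as well, and may undo what was learned there. This effect is known as *interference* [1]. Weaver, Baird and Polycarpou [2] measured it by the ratio of the output changes at two points, and called the reciprocal of its mean square the *localization* of the network. They showed that a multi-layer perceptron (MLP) with one sigmoidal hidden layer can have arbitrarily large localization (their Theorem 1), and can at the same time approximate any continuous function (their Theorem 2).

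For gradient descent, their measure is a normalized form of what is now called the neural tangent kernel [3]. Lan and Mahmood [4] use this kernel to relate sparse gradients to reduced forgetting, but they obtain locality by replacing the sigmoid with a bell-shaped activation. For the theorems of [2], the only earlier proof known to us is the original one.

That proof expands the interference into an explicit quotient, bounds it, and then finds its limit at each pair of points outside an exceptional hyperplane. The limit is the laborious step: a sum of products of sigmoid derivatives is divided into three ranges, and each range is estimated and summed in closed form. Dominated convergence and a rescaling of the domain give the first theorem. A second limiting argument is needed to include approximation.

This paper shows that the pointwise limit is unnecessary. Once the denominator of the interference is bounded below, its double integral is bounded by a sum of products of single integrals. These are bounded because a sigmoid rises by a total of one, however steep it is. The explicit quotient, the three-range estimate, the exceptional set, the rescaling and the second limiting argument all drop out. For bounded densities the proof also gives a rate, which has the best possible order when the two inputs are independent and identically distributed.

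Three ingredients are taken from [2]: a row of steep parallel sigmoids with large amplitudes, the cancellation of this row by a negative copy, and the uniform bound on interference from the Cauchy–Schwarz inequality. They appear there in (34), (19) and (41), respectively. Our contribution is the integral estimate that replaces the rest of the analysis. No result of [2] is assumed.

Section 2 recalls the definitions. Section 3 motivates and states the localization theorem, whose complete proof is in the Appendix. Section 4 deduces the approximation theorem, and Section 5 concludes.

## 2 Definition of Interference and Localization

Let $\mathcal X\subset\mathbb R^n$ be compact. By an MLP with $N\ge1$ nodes we mean a network

$$
f(\mathbf x,\mathbf w)=\sum_{i=1}^N a_i\,\sigma(\mathbf b_i\cdot\mathbf x-c_i),\qquad \sigma(t)=\frac1{1+e^{-t}}. \tag{1}
$$

The weight vector $\mathbf w$ lists the amplitudes $a_i$, the input weights $b_{ij}$ and the biases $c_i$. All $m=(n+2)N$ weights are adjustable. The function $\sigma$ increases from $0$ to $1$, and the formula $\sigma'(t)=(e^t+2+e^{-t})^{-1}$ gives

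$$
0<\sigma'(t)\le e^{-|t|}\quad\text{for all }t,\qquad\qquad \sigma'(t)\ge\tfrac15\quad\text{for }|t|\le\tfrac12. \tag{2}
$$

Write $\boldsymbol\phi(\mathbf x)=\nabla_{\mathbf w}f(\mathbf x,\mathbf w)$, with components $\phi_1,\dots,\phi_m$. If $t_i=\mathbf b_i\cdot\mathbf x-c_i$, these components are

$$
\frac{\partial f}{\partial a_i}=\sigma(t_i),\qquad
\frac{\partial f}{\partial b_{ij}}=a_ix_j\,\sigma'(t_i),\qquad
\frac{\partial f}{\partial c_i}=-a_i\,\sigma'(t_i). \tag{3}
$$

The first is positive, so $\boldsymbol\phi$ never vanishes.

As in the theorems of [2], the learning algorithm is back-propagation on the quadratic cost. Training at $\mathbf x$ moves $\mathbf w$ by a multiple of $\boldsymbol\phi(\mathbf x)$. To first order, the output at $\mathbf x'$ changes by the same multiple of $\boldsymbol\phi(\mathbf x)\cdot\boldsymbol\phi(\mathbf x')$. The measures of [2, (5) and (6)] are accordingly the following.

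**Definition 1** *The interference at $\mathbf x'$ due to learning at $\mathbf x$ is*

$$
\mathcal I(\mathbf x,\mathbf x')=\frac{\boldsymbol\phi(\mathbf x)\cdot\boldsymbol\phi(\mathbf x')}{\|\boldsymbol\phi(\mathbf x)\|^2}. \tag{4}
$$

**Definition 2** *Let $(\mathbf x,\mathbf x')$ have probability density $\rho$ on $\mathcal X\times\mathcal X$. The localization of the network is*

$$
L_{f,\mathbf w}=1\big/E\big[\mathcal I(\mathbf x,\mathbf x')^2\big]. \tag{5}
$$

Densities are taken with respect to Lebesgue measure, as in [2], and $1/0$ is read as $\infty$. The density need not be bounded, and $\mathbf x$ and $\mathbf x'$ need not be independent.

## 3 Localization of Sigmoidal Networks

The property of the sigmoid that drives the proof can be seen in a single node.

**Example 1:** Take the node $k\sigma(kx)$ on $[-1,1]$, with $k\ge1$. By (3), its three partial derivatives are $\sigma(kx)$, $kx\sigma'(kx)$ and $-k\sigma'(kx)$. The last has magnitude $k/4$ at the origin. Yet each of the three has absolute integral at most $2$, because $0<\sigma<1$ and $\int_{\mathbb R}k\sigma'(kx)\,dx=1$. Increasing $k$ lengthens the gradient near the center of the node while these integrals stay bounded. $\diamond$

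A row of $O(k)$ such nodes, spaced $1/k$ apart, makes the denominator of (4) of order $k^2$ throughout the domain. Each weight contributes only $O(1)$ to the absolute integral of the numerator, for a total of $O(k)$. This suggests the following theorem, which contains Theorem 1 of [2].

**Theorem 1** *(Universal Localization) Let $\mathcal X\subset\mathbb R^n$ be compact, let $\rho$ be a probability density on $\mathcal X\times\mathcal X$, and let $g$ be any MLP. For every $M>0$, nodes can be added to $g$, without changing its input/output map, so that the resulting MLP $f$ satisfies*

$$
L_{f,\mathbf w}>M. \tag{6}
$$

*If $\rho$ is bounded, then $O(M)$ added nodes suffice as $M\to\infty$, with a constant depending on $g$, $\mathcal X$ and $\rho$.*

See the Appendix for the proof.

The order $O(M)$ cannot be improved. We include the argument, which is the standard one for the Welch bound [5], although neither theorem depends on it. Suppose $\mathbf x$ and $\mathbf x'$ are independent and identically distributed, and put $\mathbf u=\boldsymbol\phi/\|\boldsymbol\phi\|$. The variables $\mathcal I(\mathbf x,\mathbf x')$ and $\mathcal I(\mathbf x',\mathbf x)$ have the same distribution, and their product is $(\mathbf u(\mathbf x)\cdot\mathbf u(\mathbf x'))^2$. Since $\sum_pE[u_p^2]=1$, two applications of the Cauchy–Schwarz inequality give

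$$
E[\mathcal I^2]\ \ge\ E\big[(\mathbf u(\mathbf x)\cdot\mathbf u(\mathbf x'))^2\big]=\sum_{p,q}\big(E[u_pu_q]\big)^2\ \ge\ \sum_p\big(E[u_p^2]\big)^2\ \ge\ \frac1m. \tag{7}
$$

In this case, every MLP with $N$ nodes has $L_{f,\mathbf w}\le(n+2)N$.

## 4 Localization and Approximation

Theorem 1 preserves the input/output map, so we may approximate first and localize afterwards. This gives Theorem 2 of [2].

The approximation step is classical [6, 7], and [2] quotes it. For completeness we include a known short argument, based on the nearly exponential tail of the sigmoid (see Ritter [8]). It uses the Stone–Weierstrass theorem [9, Theorem 7.32]: an algebra of continuous real functions on a compact set that contains the constants and separates points is uniformly dense in the continuous real functions on that set.

**Theorem 2** *Let $\mathcal X\subset\mathbb R^n$ be compact, let $\rho$ be a probability density on $\mathcal X\times\mathcal X$, and let $g^*:\mathcal X\to\mathbb R$ be continuous. For all $\epsilon>0$ and $M>0$ there is an MLP $f$ such that*

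$$
\max_{\mathbf x\in\mathcal X}|f(\mathbf x,\mathbf w)-g^*(\mathbf x)|<\epsilon\qquad\text{and}\qquad L_{f,\mathbf w}>M. \tag{8}
$$

**Proof.** The linear combinations of the functions $e^{\mathbf b\cdot\mathbf x}$, $\mathbf b\in\mathbb R^n$, form an algebra that contains the constants and separates points. One of them is therefore within $\epsilon/2$ of $g^*$ on $\mathcal X$. For each $\mathbf b$,

$$
e^c\,\sigma(\mathbf b\cdot\mathbf x-c)=\frac{e^{\mathbf b\cdot\mathbf x}}{1+e^{\mathbf b\cdot\mathbf x-c}}\ \longrightarrow\ e^{\mathbf b\cdot\mathbf x}\qquad(c\to\infty) \tag{9}
$$

uniformly on $\mathcal X$. Hence some MLP $g$ satisfies $\max_{\mathcal X}|g-g^*|<\epsilon$. Apply Theorem 1 to $g$. $\diamond$

## 5 Conclusion

Universal localization follows from two estimates that each involve only one input variable: the length of the gradient and the absolute integrals of its components. It is not necessary to determine how interference decays between two given points. The same estimates absorb the weights of any fixed network, so one argument serves for both theorems.

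As in [2], the result concerns mean squared interference at a constructed weight vector. It does not say that training finds such weights, or that localization persists over many updates.

## Appendix: Proof of Theorem 1

Choose an integer $R\ge1$ with $\mathcal X\subset Q=[-R,R]^n$. For an integer $k\ge1$, add $4kR+2$ nodes to $g$ in cancelling pairs:

$$
f=g+\sum_{i=-kR}^{kR}\big[\,k\,\sigma(kx_1-i)-k\,\sigma(kx_1-i)\,\big]. \tag{10}
$$

Each node has its own adjustable weights. The input/output map is that of $g$, and there are $m=O(k)$ weights. Until the last step, implied constants depend only on $g$, $n$ and $R$.

By (3), the components of $\boldsymbol\phi$ that belong to $g$ or to the new amplitudes are $O(1)$ on $Q$. The remaining components, $2(n+1)$ for each $i$, are $\pm k\sigma'(kx_1-i)$ and $\pm x_j\,k\sigma'(kx_1-i)$.

*The gradient has length of order $k$.* Let $\mathbf x\in Q$. Some $i$ in (10) is within $\frac12$ of $kx_1$, so (2) gives

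$$
\frac{k^2}{25}\ \le\ \|\boldsymbol\phi(\mathbf x)\|^2\ \le\ O(k)+O(k^2)\sum_{i\in\mathbb Z}e^{-2|kx_1-i|}\ =\ O(k^2), \tag{11}
$$

the sum being at most $2/(1-e^{-2})$. By the Cauchy–Schwarz inequality, $|\mathcal I(\mathbf x,\mathbf x')|\le\|\boldsymbol\phi(\mathbf x')\|/\|\boldsymbol\phi(\mathbf x)\|\le B$ on $Q\times Q$, with $B$ independent of $k$.

*Each component has bounded absolute integral.* Since $\int_{\mathbb R}k\sigma'(kt-i)\,dt=1$, components of both kinds satisfy $\int_Q|\phi_p|=O(1)$. Using $\mathcal I^2\le B|\mathcal I|$, then (4) and the lower bound in (11), we obtain

$$
\int_Q\!\int_Q\mathcal I^2\,d\mathbf x\,d\mathbf x'\ \le\ \frac{25B}{k^2}\sum_{p=1}^m\left(\int_Q|\phi_p(\mathbf x)|\,d\mathbf x\right)^2=\ O\!\left(\frac m{k^2}\right)=\ O\!\left(\frac1k\right). \tag{12}
$$

*The mean square tends to zero.* Splitting the expectation according to whether $\rho\le\sqrt k$ gives

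$$
E[\mathcal I^2]\ \le\ \sqrt k\cdot O(1/k)+B^2\Pr\big[\rho(\mathbf x,\mathbf x')>\sqrt k\,\big]\ \longrightarrow\ 0, \tag{13}
$$

because $\rho$ is finite almost everywhere. Thus $L_{f,\mathbf w}>M$ for large $k$. If $\rho$ is bounded, (12) gives $E[\mathcal I^2]\le(\sup\rho)\cdot O(1/k)$ directly, so $k=O(M)$ suffices. $\diamond$
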